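# The Price of Commutativity: Tensor Sketch Needs $1.526^p$ Features, and No Commutative Sketch Needs Fewer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor Sketch approximates the degree-$p$ polynomial kernel by multiplying $p$ Count Sketches in the ring $\mathbb R[\omega]/(\omega^D-1)$. Its known guarantee requires about $3^p$ features, and a recent complex variant requires about $2^p$. We ask whether some other commutative ring would do better, and show that none does. With fully random hash functions, the original algorithm succeeds with $D=e^{(1-\gamma)p+O(\sqrt p)}\approx1.526^p$ features, where $\gamma$ is Euler's constant. Conversely, every norm-preserving sketch of tensors that multiplies in a commutative algebra needs dimension $e^{(1-\gamma)p-O(\sqrt p)}$, whatever its randomness and linear post-processing. The lower bound rests on a sharp log-determinant inequality for Gaussian matrices. The same inequality shows that estimating the norm of a tensor takes exponentially many adaptive rank-one measurements, which was previously known only for well-conditioned algorithms.

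**Keywords:** polynomial kernel; Tensor Sketch; commutative algebra; sharp threshold; Gaussian matrices

## 1. INTRODUCTION

Random feature maps let a linear learner imitate a kernel machine. For the kernel $\langle x,y\rangle^p$ on $\mathbb R^d$, the exact feature vector is the tensor power $x^{(p)}\in\mathbb R^{d^p}$, which must be compressed without being written down. Pham and Pagh [16] do so by turning $x$ into $p$ random polynomials and multiplying them modulo $\omega^D-1$.

Because this multiplication is commutative, the factors can be combined in any order and any grouping, with only $D$ numbers per partial result. The drawback is that $D$ grows exponentially with $p$. The recursive sketch of Ahle et al. [1] needs only polynomially many features, but it combines the factors along a tree fixed in advance.

Is the exponential cost caused by this particular ring, or by commutativity itself? One could convolve over another abelian group, truncate the polynomials instead of wrapping them, or use any other commutative algebra. One could also correlate the hash functions, or apply a linear map that cancels errors at the end. We prove that none of these changes improves the base of the exponent, and we determine that base. Put
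$$\lambda=e^{1-\gamma}=1.5262\ldots$$

* **Upper bound (Theorem 11).** If $D\ge\lambda^pe^{t\sqrt p}$ with $0<t\le\sqrt p$, Tensor Sketch estimates the kernel of any two unit vectors to within $\epsilon$, except with probability $O(\epsilon^{-2}e^{-t^2/2})$. The bound extends to subspaces.
* **Lower bound (Theorem 13).** If $D\le\lambda^pe^{-t\sqrt p}$, every unbiased commutative sketch maps some product of unit vectors to a vector of squared norm below $\eta$, except with probability $3e^{-t^2/2}/\eta$. For Tensor Sketch, and any sketch with the same coordinate symmetries, this happens on one explicit input $x^{(p)}$. Bias does not help to preserve the norms of all tensors (Corollary 14).
* **Arbitrary estimators (Theorem 15).** For general tensors the cost stays exponential even with non-linear decoding and adaptively chosen rank-one measurements.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines commutative sketches and proves the inequality that limits them. Section 5 derives the error bounds, and Section 6 lists what remains open.

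## 2. RELATED WORK

Tensor Sketch [16] builds on Pagh's compressed matrix multiplication [15]. Its original variance bound had no dependence on $p$ and was corrected to $(3^p-1)/D$ in [17]. Avron, Nguyen and Woodruff [2] showed that $O(3^pn^2/(\epsilon^2\delta))$ features embed an $n$-dimensional subspace. Complex randomness lowers $3^p$ to $2^p$ for dense product sketches [12, 20], and Sharma et al. [18] reach $2^p$ by modifying Tensor Sketch. These are second-moment bounds, and they are vacuous near $D=\lambda^p$. Beretta and Musco [5] obtain near-linear dependence on $n$ for sketches with independent rank-one rows, with a factor $2^{O(p)}$ left unspecified.

Ahle et al. [1] prove that Tensor Sketch needs exponential dependence on $p$, without matching the base. Meyer, Swartworth and Woodruff [13] prove an exponential bound for adaptive rank-one measurements, provided the queries are not too ill-conditioned. They note that the unrestricted case is unresolved. Theorem 15 uses their planted instance and removes the proviso for norm estimation.

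We borrow several ideas. The principle that entropy, rather than variance, decides when an average of heavy-tailed weights settles is known from sums of random exponentials [4] and importance sampling [6]. Bounding a computation through the ranks of its flattenings is the method of Nisan and Wigderson [14]. Theorem 6 combines Gaussian integration by parts, as used for matrix Khintchine inequalities [19], with a deformation resembling continuous operator scaling [11]. Haagerup and Musat [7] found the sharp *lower* bound for the trace norm of a complex Gaussian series. We need an *upper* bound that retains the scalar constant, and we know of no earlier one.

## 3. BACKGROUND AND PRELIMINARIES

We write $a\cdot b=\sum_ia_ib_i$, without conjugation. A standard complex Gaussian $z$ is rotation invariant with $\mathbf E|z|^2=1$. Thus $|z|^2$ is exponential with mean one, and $\mathbf E|z|^{2q}=\Gamma(1+q)$.

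### 3.1 Tensor Sketch

**DEFINITION 1.** *For $k\in[p]$, let $h_k:[d]\to\mathbb Z_D$ and $s_k:[d]\to\{\pm1\}$ have independent uniform values. Tensor Sketch is the matrix $C\in\mathbb R^{D\times d^p}$ whose column $(a_1,\dots,a_p)$ has the single non-zero entry $\prod_ks_k(a_k)$, in row $\sum_kh_k(a_k)\bmod D$.*

These functions fit in the $O(pd\log D)$ space allotted in [16], and $Cx^{(p)}$ is computed in $O(p(d+D\log D))$ time. From now on $\omega=e^{2\pi i/D}$. For $j\in\mathbb Z_D$, define $w_{j,k}\in\mathbb C^d$ by $w_{j,k}(a)=s_k(a)\omega^{jh_k(a)}$, and put $w_j=w_{j,1}\otimes\cdots\otimes w_{j,p}$. Orthogonality of characters gives
$$C^\top C=\frac1D\sum_{j}w_jw_j^*.\tag{1}$$

### 3.2 Moments

The function $\ln\Gamma(2+\alpha)$ has value $0$ and slope $1-\gamma$ at $\alpha=0$. For $\alpha\ge-1/2$, its second derivative $\sum_{m\ge0}(2+\alpha+m)^{-2}$ is positive and at most $\pi^2/2-4<1$. Hence
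$$\lambda^\alpha\le\Gamma(2+\alpha)\le\lambda^\alpha e^{\alpha^2/2}\qquad(\alpha\ge-1/2).\tag{2}$$

**LEMMA 2.** *If $\theta\in\mathbb C^d$ has independent entries uniform on the unit circle, then $\mathbf E|a\cdot\theta|^r\le\Gamma(1+r/2)\|a\|^r$ for all $a\in\mathbb C^d$ and $r\ge2$.*

PROOF. This is the sharp Khintchine inequality for Steinhaus variables [3, 10]. □

## 4. COMMUTATIVE SKETCHING

### 4.1 Sketches and their width

**DEFINITION 3.** *A commutative sketch of size $D$ is a linear map $B:\mathbb R^{d^p}\to\mathbb R^m$ of the form*
$$B(x_1\otimes\cdots\otimes x_p)=R\big((L_1x_1)(L_2x_2)\cdots(L_px_p)\big).$$
*Here the product is taken in a commutative associative real algebra $\mathcal A$ of dimension $D$, and $L_k:\mathbb R^d\to\mathcal A$ and $R:\mathcal A\to\mathbb R^m$ are linear. In a random sketch, these objects may have any joint distribution.*

Tensor Sketch is an example. So are homogeneous Random Maclaurin features [9], with $\mathcal A=\mathbb R^D$, their compressed version [8], and the complex sketches [18, 20]. The algebra may have nilpotent elements, and $R$ may be arbitrarily ill-conditioned.

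For $f\in\mathbb C^{d^p}$ and $S\subseteq[p]$, let $f_S$ be $f$ arranged as a matrix, with the modes in $S$ indexing rows and the others indexing columns.

**DEFINITION 4.** *The width of a matrix $B$ with $d^p$ columns is the largest rank of $f_S$, over all $S$ and all complex linear combinations $f$ of the rows of $B$.*

**LEMMA 5.** *A commutative sketch of size $D$ has width at most $D$.*

PROOF. For $S=\emptyset$ or $[p]$ the rank is at most one. Otherwise, commutativity gives
$$f\cdot(x_1\otimes\cdots\otimes x_p)=\varphi\Big(\prod_{k\in S}L_kx_k\ \prod_{k\notin S}L_kx_k\Big)$$
for a real-linear $\varphi:\mathcal A\to\mathbb C$. So $f_S$ factors through the $D\times D$ matrix of the form $(a,b)\mapsto\varphi(ab)$. □

Our lower bounds use only the width. They therefore also cover any algorithm that keeps $D$ numbers, absorbs each factor by a bilinear update, ends with a linear map, and produces the same sketch for every arrival order.

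### 4.2 An inequality for Gaussian matrices

Let $W$ be exponential with mean one, and let $\ell(r)=\mathbf E\ln(1+rW)$ for $r\ge0$. The derivative $\ell'(r)=\mathbf E[W/(1+rW)]$ is continuous and decreasing. Integration by parts gives $\ell(r)=\mathbf E[r/(1+rW)]$, and so
$$r^2\ell'(r)=r-\ell(r).\tag{3}$$

**THEOREM 6.** *Let $M=\sum_{i=1}^dz_iA_i$, where the $A_i$ are complex matrices of a common shape and the $z_i$ are independent standard complex Gaussians. Put $U=\sum_iA_iA_i^*$ and $V=\sum_iA_i^*A_i$. Then*
$$\mathbf E\ln\det(I+MM^*)\le\tfrac12\big(\operatorname{tr}\ell(U)+\operatorname{tr}\ell(V)\big).\tag{4}$$
*Consequently, for $0<q<1$,*
$$\mathbf E\operatorname{tr}(MM^*)^q\le\tfrac12\,\Gamma(1+q)\big(\operatorname{tr}U^q+\operatorname{tr}V^q\big).\tag{5}$$

PROOF. Let $F$ and $G$ be the left and right sides of (4), and let $\nu=\operatorname{tr}U=\operatorname{tr}V$. We show that any violation of (4) could be enlarged by shrinking the matrices $A_i$.

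*Step 1: integration by parts.* Put $P_t=(I+tMM^*)^{-1}$ and $Q_t=(I+tM^*M)^{-1}$. Then
$$\ln\det(I+MM^*)=\int_0^1\operatorname{tr}(M^*P_tM)\,dt.$$
Since $I-tM^*P_tM=Q_t$, the Wirtinger derivative of $P_tM$ is
$$\frac{\partial}{\partial z_i}(P_tM)=P_tA_i-tP_tA_iM^*P_tM=P_tA_iQ_t.$$
Write $M^*=\sum_i\bar z_iA_i^*$ and use the identity $\mathbf E[\bar z_i\psi]=\mathbf E[\partial\psi/\partial z_i]$, valid for smooth $\psi$ with bounded derivatives. This gives
$$\mathbf E\operatorname{tr}(M^*P_tM)=\sum_i\mathbf E\operatorname{tr}(A_i^*P_tA_iQ_t)\le\frac12\sum_i\mathbf E\big[\|P_tA_i\|_F^2+\|A_iQ_t\|_F^2\big].$$
The right side equals $\frac12\mathbf E[\operatorname{tr}UP_t^2+\operatorname{tr}VQ_t^2]$. As $\int_0^1P_t^2\,dt=P_1$ and $\int_0^1Q_t^2\,dt=Q_1$, we obtain
$$F\le\tfrac12\mathbf E[\operatorname{tr}UP_1+\operatorname{tr}VQ_1].\tag{6}$$

*Step 2: a deformation.* Let $A_i(\tau)=e^{-\tau U}A_ie^{-\tau V}$, and let a dot denote the derivative at $\tau=0$. From $\dot M=-UM-MV$ and (6),
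$$\dot F=-2\,\mathbf E\big[\operatorname{tr}U(I-P_1)+\operatorname{tr}V(I-Q_1)\big]\ge4(F-\nu).$$
The two covariances change at the rates
$$\dot U=-2U^2-2\sum_iA_iVA_i^*,\qquad\dot V=-2V^2-2\sum_iA_i^*UA_i.$$
Choose orthonormal bases in which $U=\operatorname{diag}(u_a)$ and $V=\operatorname{diag}(v_b)$. The numbers $\sigma_{ab}=\sum_i|(A_i)_{ab}|^2$ have row sums $u_a$ and column sums $v_b$. Therefore
$$\dot G=-\sum_{a,b}\sigma_{ab}(u_a+v_b)\big(\ell'(u_a)+\ell'(v_b)\big).$$
Because $\ell'$ is decreasing, $(u+v)(\ell'(u)+\ell'(v))\ge2u\ell'(u)+2v\ell'(v)$. With (3), this yields
$$\dot G\le-2\sum_au_a^2\ell'(u_a)-2\sum_bv_b^2\ell'(v_b)=4(G-\nu).$$
Hence $\dot F-\dot G\ge4(F-G)$.

*Step 3: a maximum principle.* Fix $K$. The continuous function $F-G$ attains its maximum on the compact set $\sum_i\|A_i\|_F^2\le K$. The deformation stays in this set for $\tau\ge0$. At a maximizer we therefore have $0\ge\dot F-\dot G\ge4(F-G)$. Since $K$ is arbitrary, (4) follows.

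Finally, $x^q=c_q\int_0^\infty\ln(1+tx)\,t^{-1-q}\,dt$ for $x\ge0$ and a constant $c_q>0$. Apply (4) to $\sqrt t\,M$ and integrate against $c_qt^{-1-q}$. This turns $\ell(tr)$ into $\mathbf E(rW)^q=\Gamma(1+q)r^q$ and proves (5). □

Both bounds are equalities when the $A_i$ are diagonal. Jensen's inequality would give (5) without the factor $\Gamma(1+q)<1$. We now collect that factor once per mode.

### 4.3 Fractional moments of a sketch

**LEMMA 7.** *Let $f\in\mathbb C^{d^p}$ and $0<q<1$. Let $g_1,\dots,g_p$ be independent standard Gaussian vectors, all complex or all real. Then*
$$\mathbf E|f\cdot(g_1\otimes\cdots\otimes g_p)|^{2q}\le\Gamma(1+q)^p\,\Phi(f),\qquad\Phi(f)=2^{-p}\sum_{S\subseteq[p]}\operatorname{tr}(f_Sf_S^*)^q.$$

PROOF. Take complex vectors first. Let $f'$ be the tensor of order $p-1$ obtained by contracting the last mode of $f$ with $g_p$. For $S\subseteq[p-1]$, the matrix $f'_S$ has the form of $M$ in Theorem 6, with
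$$U=f_Sf_S^*,\qquad V=f_{S\cup\{p\}}^*f_{S\cup\{p\}}.$$
Averaging (5) over $S$ gives $\mathbf E\Phi(f')\le\Gamma(1+q)\Phi(f)$. After $p$ contractions we reach a scalar $c$, for which $\Phi(c)=|c|^{2q}$.

For a real Gaussian vector $g$ and $a\in\mathbb C^d$, the variable $|a\cdot g|^2$ is distributed as $\|a\|^2(\beta\xi_1^2+(1-\beta)\xi_2^2)$. Here $\beta\in[0,1]$ and $\xi_1,\xi_2$ are independent standard real Gaussians. Its $q$-th moment is concave in $\beta$ and symmetric about $1/2$. It is therefore largest at $\beta=1/2$, which is the law produced by a complex $g$. So replacing the real vectors by complex ones, one at a time, cannot decrease the left side. □

**LEMMA 8.** *Let $B$ have width at most $D$, and let $1/2\le q<1$. Let $g_1,\dots,g_p$ be independent standard real Gaussian vectors, and let $Y_k$ be the conditional expectation of $g_k$ given some function of $g_k$. Then*
$$\mathbf E\|B(Y_1\otimes\cdots\otimes Y_p)\|^{2q}\le\Gamma(1+q)^{p-1}D^{1-q}\|B\|_F^{2q}.$$

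PROOF. By independence, $\bigotimes_kY_k$ is a conditional expectation of $\bigotimes_kg_k$. Since $\|\cdot\|^{2q}$ is convex, we may assume $Y_k=g_k$.

Let $\zeta$ be an independent standard complex Gaussian vector, and put $f=B^\top\zeta$. Each $f_S$ has rank at most $D$, so Hölder's inequality gives $\Phi(f)\le D^{1-q}\|f\|^{2q}$. By Lemma 7,
$$\Gamma(1+q)\,\mathbf E\Big\|B\bigotimes_kg_k\Big\|^{2q}=\mathbf E\Big|f\cdot\bigotimes_kg_k\Big|^{2q}\le\Gamma(1+q)^pD^{1-q}\,\mathbf E\|f\|^{2q}.$$
Finally, $\mathbf E\|f\|^{2q}\le(\mathbf E\|f\|^2)^q=\|B\|_F^{2q}$. □

## 5. ERROR ANALYSIS

### 5.1 Upper bound for Tensor Sketch

Fix $X\in\mathbb R^{d^p\times n}$ with orthonormal columns. Put $v_j=X^\top w_j$ and $Z_j=\|v_j\|^2/n$. The random signs give $\mathbf E\,v_jv_j^*=I_n$. All frequencies $j$ share the same hash functions, but they are uncorrelated in the following sense.

**LEMMA 9.** *If $j\ne\pm l$ in $\mathbb Z_D$, then $\mathbf E|v_j^*v_l|^2=n$.*

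PROOF. Consider $\mathbf E\big[w_{j,k}(a)\overline{w_{j,k}(b)}\,w_{l,k}(c)\overline{w_{l,k}(e)}\big]$. Because of the signs, it vanishes unless the four indices pair up. The pairings $a=c\ne b=e$ and $a=e\ne b=c$ give $\mathbf E\,\omega^{(j\pm l)(h_k(a)-h_k(b))}=0$. So the expectation is $\mathbf 1[a=b]\mathbf 1[c=e]$. Multiplying over $k$ gives $\mathbf E[w_jw_j^*\otimes w_lw_l^*]=I\otimes I$. Hence $\mathbf E\operatorname{tr}(v_jv_j^*v_lv_l^*)=n$. □

Call $j$ *regular* if the order $N$ of $\omega^j$ is at least $4\sqrt p$. At most $\sum_{N<4\sqrt p}N\le10p$ frequencies are not regular.

**LEMMA 10.** *If $j$ is regular and $0\le\alpha\le1$, then $\mathbf EZ_j^{1+\alpha}\le2\,\Gamma(2+\alpha)^p$.*

PROOF. Put $r=2+2\alpha$. By convexity it suffices to bound $\mathbf E|T\cdot w_j|^r$ for each column $T$ of $X$.

Multiply every entry of every $w_{j,k}$ by an independent $e^{i\phi}$, with $\phi$ uniform on $[-\pi/N,\pi/N]$. The resulting vectors $\theta_k$ have independent entries uniform on the circle. Moreover $\mathbf E[\theta_k\mid w_{j,k}]=c\,w_{j,k}$, where
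$$c=\frac{\sin(\pi/N)}{\pi/N}\ge1-\frac{\pi^2}{6N^2}\ge1-\frac1{9p}.$$
Since $r\le4$, we have $c^{pr}\ge1/2$. Jensen's inequality then gives $\mathbf E|T\cdot w_j|^r\le2\,\mathbf E|T\cdot\bigotimes_k\theta_k|^r$.

Let $T_a$ be the slices of $T$ along its last mode. Applying Lemma 2 to $\theta_p$, and then the triangle inequality in $L_{r/2}$, gives
$$\Big\|T\cdot\bigotimes_{k\le p}\theta_k\Big\|_{L_r}^2\le\Gamma(2+\alpha)^{2/r}\sum_a\Big\|T_a\cdot\bigotimes_{k<p}\theta_k\Big\|_{L_r}^2.$$
By induction the left side is at most $\Gamma(2+\alpha)^{2p/r}\|T\|^2$, and $\|T\|=1$. □

**THEOREM 11.** *For all $d,p,D,n$, all $0<\epsilon<1$ and all $0<\alpha\le1$,*
$$\mathbf P\big[\|X^\top C^\top CX-I_n\|_F>\epsilon\big]\le\frac{136\,n^2}{\epsilon^2}\cdot\frac{\Gamma(2+\alpha)^p}{D^\alpha}.$$
*In particular, for $0<\delta<1$ and $\Lambda=\ln(136n^2/(\epsilon^2\delta))$, this probability is at most $\delta$ whenever*
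$$D\ge\frac{136\,n^2}{\epsilon^2\delta}\,\min\Big\{2^p,\ \lambda^pe^{\sqrt{2p\Lambda}}\Big\}.\tag{7}$$

PROOF. Let $\Delta=\Gamma(2+\alpha)^pD^{-\alpha}$. We may assume $\Delta\le1$. By (2), $1\ge\Delta\ge(\lambda^p/D)^\alpha$. It follows that $\Delta\ge\lambda^p/D\ge p/D$.

Let $\chi_j$ indicate that $j$ is regular and $Z_j\le D$. By (1), $X^\top C^\top CX=H+H'$, where
$$H=\frac1D\sum_j\chi_jv_jv_j^*,\qquad H'=\frac1D\sum_j(1-\chi_j)v_jv_j^*.$$
For regular $j$, Lemma 10 gives $\mathbf E[(1-\chi_j)Z_j]\le2\Delta$ and $\mathbf E[\chi_jZ_j^2]\le2D\Delta$. Hence
$$\mathbf E\operatorname{tr}H'\le n(10p/D+2\Delta)\le12n\Delta.$$

Next, $\|H\|_F^2=D^{-2}\sum_{j,l}\chi_j\chi_l|v_j^*v_l|^2$. For $l\ne\pm j$, we drop the indicators and use Lemma 9. There are at most $2D$ other terms. Each is at most $n^2\chi_jZ_j^2$, because $v_{-j}=\overline{v_j}$. So $\mathbf E\|H\|_F^2\le n+4n^2\Delta$, and
$$\mathbf E\|H-I_n\|_F^2=\mathbf E\|H\|_F^2-2(n-\mathbf E\operatorname{tr}H')+n\le28n^2\Delta.$$
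As $H'$ is positive semidefinite, $\|H'\|_F\le\operatorname{tr}H'$. Markov's inequality, applied at level $\epsilon/2$ to both parts, bounds the failure probability by $112n^2\Delta/\epsilon^2+24n\Delta/\epsilon$. This proves the first claim.

For (7) we need $\Delta\le e^{-\Lambda}$. For the first term of the minimum, take $\alpha=1$. For the second, take $\alpha=\min\{1,\sqrt{2\Lambda/p}\}$. Then (2) gives $\ln\Delta\le p\alpha^2/2-\alpha(\Lambda+\sqrt{2p\Lambda})\le-\Lambda$. □

If the columns of $X$ span $x^{(p)}$ and $y^{(p)}$, then outside the failure event
$$\big|\langle Cx^{(p)},Cy^{(p)}\rangle-\langle x,y\rangle^p\big|\le\epsilon\|x\|^p\|y\|^p.$$
Taking $n\le2$ and $\alpha=t/\sqrt p$ gives the statement in the introduction. For $\alpha=1$ the proof needs only moments of degree at most four. So the unmodified algorithm already attains the rate $2^p$ with 4-wise independent hash functions.

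### 5.2 Normalization below the threshold

Let $g\in\mathbb R^d$ be standard Gaussian, and let $g^\downarrow$ list the values $|g_i|$ in decreasing order. Define $y=\mathbf E\,g^\downarrow$ and $x_\star=y/\|y\|$. We can write $g=\Pi g^\downarrow$, where $\Pi$ is a uniform signed permutation matrix independent of $g^\downarrow$. Thus $\mathbf E[g\mid\Pi]=\Pi y$.

**LEMMA 12.** *If $d\ge32p^2$, then $\|y\|^{2p}\ge d^p/2$.*

PROOF. Let $\tilde g$ be an independent copy of $g$. Let $N(t)$ and $\tilde N(t)$ count the coordinates of $g$ and $\tilde g$ whose squares exceed $t$. Since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$,
$$\|g^\downarrow-\tilde g^\downarrow\|^2\le\sum_i\big|(g_i^\downarrow)^2-(\tilde g_i^\downarrow)^2\big|=\int_0^\infty|N(t)-\tilde N(t)|\,dt.$$
We have $\mathbf{Var}\,N(t)\le de^{-t/2}$, so the integrand has mean at most $\sqrt{2d}\,e^{-t/4}$. Therefore
$$d-\|y\|^2=\tfrac12\mathbf E\|g^\downarrow-\tilde g^\downarrow\|^2\le\sqrt{8d}\le\frac d{2p}.$$
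Bernoulli's inequality completes the proof. □

Call a random sketch $B$ *symmetric* if $B(\Pi_1\otimes\cdots\otimes\Pi_p)$ has the same law as $B$ for all signed permutations $\Pi_k$. Tensor Sketch is symmetric. So is any commutative sketch with fixed $\mathcal A$ and $R$ whose maps $L_k$ are independent and have i.i.d. sign-symmetric columns.

**THEOREM 13.** *Let $d\ge32p^2$. Let $B$ be a random matrix of width at most $D$ with $\mathbf E\|B\|_F^2\le d^p$. If $1\le D\le\lambda^pe^{-t\sqrt p}$ with $t>0$, there are unit vectors $x_1,\dots,x_p\in\mathbb R^d$ such that*
$$\mathbf P\big[\|B(x_1\otimes\cdots\otimes x_p)\|^2\ge\eta\big]\le\frac3\eta\,e^{-t^2/2}\qquad(0<\eta\le1).$$
*If $B$ is symmetric, one can take $x_1=\dots=x_p=x_\star$.*

PROOF. Put $\alpha=t/\sqrt p$ and $q=1-\alpha$. Since $D\ge1$, we have $\alpha\le1-\gamma<1/2$. Take uniform signed permutations $\Pi_k$, independent of each other and of $B$. Apply Lemma 8 with $Y_k=\Pi_ky$, average over $B$, and use Lemma 12:
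$$\mathbf E\Big\|B\bigotimes_k\Pi_kx_\star\Big\|^{2q}\le\Gamma(2-\alpha)^{p-1}D^\alpha\Big(\frac{d^p}{\|y\|^{2p}}\Big)^q\le3\,\Gamma(2-\alpha)^pD^\alpha.$$
The last step uses $\Gamma\ge0.88$ on the positive axis. By (2), the right side is at most $3e^{p\alpha^2/2-\alpha t\sqrt p}=3e^{-t^2/2}$.

Some fixed choice of the $\Pi_k$ satisfies the same bound, and if $B$ is symmetric then every choice does. Markov's inequality and $\eta^{-q}\le1/\eta$ finish the proof. □

The hypothesis on $\|B\|_F$ holds whenever $\mathbf E\,B^\top B=I$. For a symmetric sketch, $\mathbf E\|Bx^{(p)}\|^2=\mathbf E\|B\|_F^2/d^p$ for every unit $x$, so it is enough that the kernel estimate be unbiased.

Below the threshold, then, Tensor Sketch typically reports a value near $0$ for $\langle x_\star,x_\star\rangle^p=1$. Note that $\|x_\star\|_\infty=O(\sqrt{\log d/d})$. Hence the degree-free normalization guarantee stated for vectors with small entries in [16, Lemma 10] does not hold for decomposable hash functions.

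We can now state the optimal size without assuming unbiasedness.

**COROLLARY 14.** *Let $d\ge32p^2$. Let $D^*$ be the least size of a random commutative sketch $B$ such that $\mathbf P[1/2\le\|BT\|^2\le3/2]\ge0.9$ for every unit $T\in\mathbb R^{d^p}$. Then*
$$(1-\gamma)p-4\sqrt p\ \le\ \ln D^*\ \le\ (1-\gamma)p+5\sqrt p+9,$$
*and Tensor Sketch attains the upper bound.*

PROOF. The upper bound is (7) with $n=1$, $\epsilon=1/2$ and $\delta=0.1$, for which $\Lambda<8.7$.

For the lower bound, put $\beta=\|B\|_F^2/d^p$, and let $T$ have independent uniform entries $\pm d^{-p/2}$. For fixed $B$, the variable $\|BT\|^2$ has mean $\beta$ and second moment at most $3\beta^2$. If $\beta>15$, the Paley–Zygmund inequality shows that it exceeds $\beta/10>3/2$ with probability at least $0.27$. Hence $\mathbf P[\beta>15]\le0.1/0.27<0.4$.

Suppose $D^*\le\lambda^pe^{-4\sqrt p}$. Apply Theorem 13 to $\mathbf 1[\beta\le15]\,B/\sqrt{15}$ with $\eta=1/30$ and $t=4$. This gives $0.9-0.4\le90e^{-8}$, which is false. □

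### 5.3 Arbitrary estimators

So far the norm has been estimated by the norm of the sketch. Lemma 8 also limits every other method of decoding.

**THEOREM 15.** *Let $d\ge5$. Suppose a randomized algorithm estimates $\|T\|$ within a factor of $2$, with probability at least $2/3$, for every $T\in\mathbb R^{d^p}$. Suppose it sees only a commutative sketch of $T$ of size $D$, or only $D$ adaptively chosen real measurements $T\cdot(a_1\otimes\cdots\otimes a_p)$. Then*
$$D\ge\frac1{2500}\Big(\frac4\pi\cdot\frac{d-1}d\Big)^{p/2}.$$

PROOF. In both cases the algorithm learns at most $D$ linear functionals of $T$. The orthogonal projection $P$ onto their span has width at most $D$, and $\|P\|_F^2\le D$. Neither fact depends on how the functionals are conditioned.

Let $u=\bigotimes_kY_k$, where $Y_k=(\mathbf E\|g_k\|)\,g_k/\|g_k\|$ is the conditional expectation of $g_k$ given its direction. The Gaussian Poincaré inequality gives $\mathbf{Var}\|g_k\|\le1$, so $\|u\|\ge(d-1)^{p/2}$. Let $T_0$ be an independent standard Gaussian tensor, and put
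$$T_1=T_0+\mu u,\qquad\mu=100\Big(\frac d{d-1}\Big)^{p/2}.$$
With probability at least $0.99$ we have $\|T_0\|\le10d^{p/2}$, and then $\|T_1\|\ge90d^{p/2}$. So the algorithm distinguishes the two inputs with advantage at least $2\cdot0.66-1=0.32$. Fix its coins so that this remains true.

Orthonormalize the successive functionals to $e_1,e_2,\dots$, skipping redundant ones. Each $e_j$ is determined by the earlier answers. Fix $u$ and put $m_j=\mu\,u\cdot e_j$. Given the earlier answers, $T\cdot e_j$ is Gaussian with variance one. Its mean is $0$ on input $T_0$ and $m_j$ on input $T_1$.

Stop the algorithm just before the first answer $j$ for which $\sum_{i\le j}m_i^2>0.09$. By the chain rule, the two stopped transcripts have relative entropy at most $0.045$. By Pinsker's inequality, their total variation distance is at most $0.15$. The algorithm is stopped only if $\mu\|Pu\|>0.3$. Averaging over $u$ gives
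$$0.32\le0.15+\mathbf P\big[\mu\|Pu\|>0.3\text{ on input }T_0\big].$$
On input $T_0$, the projection $P$ is independent of $u$. Lemma 8 with $q=1/2$ therefore gives $\mathbf E\|Pu\|\le(\pi/4)^{(p-1)/2}D$. By Markov's inequality, $\mu(\pi/4)^{(p-1)/2}D\ge0.051$, which implies the claim. □

For $d\in\{2,3,4\}$, merging the modes in groups of three still gives $D=e^{\Omega(p)}$. As in [13], taking $A=TT^\top$ transfers the bound to estimating the trace of a positive semidefinite matrix from queries $v^\top Av$ with $v$ a rank-one tensor.

## 6. CONCLUSION

We have shown that the number of features Tensor Sketch needs has a sharp threshold at $e^{(1-\gamma)p}$, up to a factor $e^{O(\sqrt p)}$. No commutative algebra, choice of randomness or linear post-processing lowers this threshold for sketching tensors. A polynomial-size construction such as [1] must therefore give up the freedom to combine factors in any order.

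Three questions remain open. First, our upper bound below $2^p$ uses fully random hash functions, and we have not determined the base for $k$-wise independent ones. Second, for sketches that are not symmetric, our hard input is a product of different vectors. Correlated factors might still help on inputs of the form $x^{(p)}$ alone. Third, for arbitrary estimators and large $d$, the optimal base lies between $2/\sqrt\pi\approx1.128$ and $\lambda\approx1.526$.
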